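\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{assum}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ct}{\widetilde{C}}
\newcommand{\K}{\mathcal{K}(\Gamma)}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\hh}{\mathfrak{h}}

\title{\bf Elementary proofs for non-stationary Whittle--Mat\'ern fields on compact metric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bolin, Riera-Segura and Simas studied the Gaussian fields that solve
$(\kappa^2-\Delta_\Gamma)^{\alpha/2}(\tau u)=\mathcal W$ on a compact metric graph, where
$\alpha>1/2$ and the functions $\kappa,\tau$ are bounded and bounded away from zero. We give short
proofs of their results on existence, strict positive definiteness, local and global regularity, and
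approximation of the covariance. The first three follow from the eigenfunction series of the field,
and the last from an elementary inequality for powers of two operators. Strict positive definiteness
turns out to need no smoothness of $\kappa$. Under edgewise H\"older conditions on the coefficients,
we characterize when $u$ is continuous, satisfies the Kirchhoff conditions, and (for continuous
$\kappa,\tau,\tau''$) has a continuous second derivative. These three statements hold for
$\alpha>1/2$, $3/2$ and $5/2$, respectively. For piecewise linear Galerkin elements, the $L_2$ error
of the covariance is $O(h^{\min\{2\alpha-1/2,2\}})$, with an extra factor $(1+|\log h|)^{1/2}$ only
at $\alpha=5/4$.
\end{abstract}

\section{Introduction}

Data collected along roads and rivers call for Gaussian processes indexed by all points of a network.
A flexible class of such processes on a compact metric graph $\Gamma$ is defined by
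\begin{equation}\label{eq:spde}
(\kappa^2-\Delta_\Gamma)^{\alpha/2}(\tau u)=\mathcal W\quad\text{on }\Gamma,
\end{equation}
where $\Delta_\Gamma$ is the Kirchhoff--Laplacian and $\mathcal W$ is Gaussian white noise.
\citet{BSW24} introduced this model with constant coefficients, and \citet{BKKS24} allowed the
differential operator to vary in space. \citet{BRS25} let both $\kappa$ and $\tau$ be functions.
Their theory for the general model has three parts:
\begin{enumerate}[(i)]
\item the solution exists and its covariance is strictly positive definite (their Proposition~1);
\item the regularity of the paths, on edges and across vertices, is governed by $\alpha$ and $\tau$
(their Propositions~2 and~3);
\item a finite element and rational approximation of the covariance converges at an explicit rate
(their Proposition~7).
\end{enumerate}

The existing proofs depend on a substantial theory of function spaces. For (i), \citet{BRS25} follow
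\citet{BSW23} and place a Stone--Weierstrass algebra inside the Cameron--Martin space. This uses the
description of the domains of fractional powers by \citet{ABS25}, and it requires compatibility
conditions on $\kappa$ when $\alpha$ is large. For (ii), they use fractional Sobolev spaces on
$\Gamma$ and weak mean-square derivatives. One implication there relies on a non-degeneracy property
that they verify only for integer $\alpha$ and constant $\kappa$. For (iii), the finite element
estimate is quoted from \citet[Theorem~6.9]{BKKS24}, a graph counterpart of results of \citet{CK20}.
The recent analysis of mass lumping by \citet{ASBS26} also takes the Galerkin rate as an input.

In this work we prove (i)--(iii) directly. The eigenfunctions of $\kappa^2-\Delta_\Gamma$ are
uniformly bounded, so the eigenfunction series of $\tau u$ converges in H\"older norms and inherits
the vertex conditions term by term. The same series shows that a linear combination of values and
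derivatives of $\tau u$ can be degenerate only if it vanishes on the whole domain of the operator.
This one observation gives strict positive definiteness and every converse statement in (ii). For
(iii), we expand in the exact and the discrete eigenbases at once, which reduces every fractional
power to the textbook estimate for the inverse. Besides standard Hilbert space theory and the basic
properties of $\Delta_\Gamma$, we quote two results: the Sobolev embedding on an interval, and
Stahl's theorem on rational approximation, which the original proof also uses.

The shorter arguments give slightly more. Part (i) holds for all $\alpha>1/2$ when $\kappa$ and
$\tau$ are merely measurable, bounded and bounded away from zero. The missing non-degeneracy in (ii)
is proved in general. In (iii), the loss $h^{-\varepsilon}$ disappears, except for a logarithm at
$\alpha=5/4$.

The ingredients have precedents. Uniform bounds for eigenfunctions on metric graphs appear in
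\citet[Section~15]{BR07} and \citet[Section~4]{ABS25}; our proof is the classical amplitude argument
of Sturm--Liouville theory. Combining such bounds with Kolmogorov's criterion is standard
\citep{DPZ14}, and \citet{BCSW26} use eigenfunction series for intrinsic fields on graphs. The link
between strict positivity of a kernel and density of its eigenfunctions is familiar from
\citet{MXZ06}. The expansion in two eigenbases goes back to \citet{HW53}, and was applied to
functions of operators by, among others, \citet{Kit85} and \citet{Wih09}. Finally,
\citet[Lemma~12]{BRS26} obtain a deterministic estimate for fractional powers, also with a logarithm
at the threshold, from an integral representation.

Section~\ref{sec:model} states the results on the field and Section~\ref{sec:approx} the result on
its approximation. Section~\ref{sec:conc} concludes. The three appendices contain the complete
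proofs.

\section{The fields and their properties}\label{sec:model}

\subsection{Preliminaries}

Let $\Gamma=(\mathcal V,\mathcal E)$ be a compact connected metric graph with its geodesic distance.
Loops and multiple edges are allowed. Each edge $e$ is identified with $[0,\ell_e]$, and a function
on $\Gamma$ is a family $f=(f_e)$ of functions on these closed intervals. We write $s\in v$ if $s$ is
one of the $\deg(v)$ edge ends at the vertex $v$, and $\partial f(s)$ for the derivative at $s$ in
the direction away from $v$. Thus $f\in C(\Gamma)$ means that every $f_e$ is continuous and that
$f(s)$ has a common value $f(v)$ for all $s\in v$. The inner product and norm of $L_2(\Gamma)$ are
$(\cdot,\cdot)$ and $\|\cdot\|$. Set $\Ct^{k}=\bigoplus_e C^{k}(e)$,
$\Ct^{k,\gamma}=\bigoplus_e C^{k,\gamma}(e)$, $H^1(\Gamma)=C(\Gamma)\cap\bigoplus_eH^1(e)$ and
\[
\K=\Bigl\{f\in C(\Gamma)\cap\Ct^1:\ \sum_{s\in v}\partial f(s)=0\text{ for all }v\in\mathcal V\Bigr\}.
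\]
A shortest path consists of at most $|\mathcal E|+2$ segments of edges, so the H\"older space of the
graph is
\begin{equation}\label{eq:glue}
C^{0,\gamma}(\Gamma)=C(\Gamma)\cap\Ct^{0,\gamma}.
\end{equation}
For $f\in C(\Gamma)\cap\Ct^1$, the notation $f'\in C(\Gamma)$ means, as in \citet{BRS25}, that $f$ is
continuously differentiable along every simple path. A path may enter a vertex through any edge end
and leave through any other, so this is the condition
\begin{equation}\label{eq:path}
\partial f(s)+\partial f(s')=0\quad\text{for all }v\in\mathcal V\text{ and all distinct }s,s'\in v.
\end{equation}

\subsection{The model}

\begin{assum}\label{ass}
We have $\alpha>1/2$, and $\kappa,\tau$ are measurable functions with $\kappa_0\le\kappa\le\kappa_1$
and $\tau_0\le\tau\le\tau_1$ for positive constants $\kappa_0,\kappa_1,\tau_0,\tau_1$.
\end{assum}

After a change on a null set, this is what \citet{BRS25} assume for $\alpha\le2$. For $\alpha>2$ they
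assume more, including $\kappa\in\K$. This makes $\kappa$ Lipschitz on $\Gamma$ and so implies every
further condition on $\kappa$ used below.

The operator $L=\kappa^2-\Delta_\Gamma$ is associated with the form
$\hh(f,g)=(\kappa^2f,g)+(f',g')$ on $H^1(\Gamma)$. It is self-adjoint on
$D(L)=\K\cap\bigoplus_eH^2(e)$ and has a compact inverse \citep[Sections~1.4 and~3.1]{BK13}. Let
$\kappa_0^2\le\lambda_1\le\lambda_2\le\cdots$ be its eigenvalues and $(\varphi_j)$ a corresponding
orthonormal basis of eigenfunctions. Powers of $L$ are defined spectrally. White noise is a linear
isometry $\mathcal W$ from $L_2(\Gamma)$ into a space of centered Gaussian variables. A solution of
\eqref{eq:spde} is a centered Gaussian field in $L_2(\Gamma)$ such that
\begin{equation}\label{eq:sol}
(u,g)=\mathcal W\bigl(L^{-\alpha/2}(g/\tau)\bigr)\quad\text{a.s., for each }g\in L_2(\Gamma).
\end{equation}

\begin{proposition}\label{prop:exist}
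Under Assumption~\ref{ass}, equation \eqref{eq:spde} has a unique solution $u$. It has a version for
which $\tau u\in C(\Gamma)$, and the covariance function $\varrho^\alpha$ of this version is strictly
positive definite.
\end{proposition}

We always use this version. If $\tau$ takes several values at a vertex, then so does $u$, and any one
of them may be used to define $\varrho^\alpha$ there.

\subsection{Regularity of the sample paths}

We begin with regularity on the edges.

\begin{proposition}\label{prop:local}
Let Assumption~\ref{ass} hold, let $k\in\{0,1,2\}$ and let $0<\gamma<\min\{\alpha-k-1/2,1\}$. Suppose
that $\tau\in\Ct^{k,\gamma}$ and, if $k=2$, that $\kappa\in\Ct^{0,\gamma}$. Then
$u\in\Ct^{k,\gamma}$ a.s.
\end{proposition}

The behavior across the vertices is decided by $\tau$.

\begin{proposition}\label{prop:global}
In parts (i), (ii) and (iii), assume the hypotheses of Proposition~\ref{prop:local} with $k=0$, $1$
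and $2$, respectively.
\begin{enumerate}[(i)]
\item If $\tau\in C(\Gamma)$, then $u\in C^{0,\gamma}(\Gamma)$ a.s. Otherwise $u\notin C(\Gamma)$ a.s.
\item If $\tau\in\K$, then $u\in\K$ a.s. Otherwise $u\notin\K$ a.s.
\item Let $\kappa,\tau,\tau''\in C(\Gamma)$. If $\tau'\in C(\Gamma)$, then
$u''\in C^{0,\gamma}(\Gamma)$ a.s. Otherwise $u''\notin C(\Gamma)$ a.s.
\end{enumerate}
\end{proposition}

Two edgewise continuous modifications of a field coincide a.s., so the negative statements cannot be
avoided by changing the modification. In view of \eqref{eq:glue}, these two propositions contain
Propositions~2 and~3 of \citet{BRS25}.

\section{Approximation of the covariance}\label{sec:approx}

\subsection{The approximation}

Take any mesh on $\Gamma$ whose nodes include the vertices, and let $h$ be the length of its longest
element. Let $V_h\subset H^1(\Gamma)$ be the space of continuous piecewise linear functions,
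$N_h=\dim V_h$, and $P_h$ the $L_2(\Gamma)$-orthogonal projection onto $V_h$. Define $L_h$ on $V_h$
by $(L_h\phi,\psi)=\hh(\phi,\psi)$ for $\phi,\psi\in V_h$.

Write $\{\alpha\}=\alpha-\lfloor\alpha\rfloor$. Let $\hat r_m$ be the best uniform approximation of
$x^{\{\alpha\}}$ on $[0,\kappa_0^{-2}]$ by a quotient of polynomials of degree at most $m$, with
$\hat r_m=1$ for integer $\alpha$. Put $r_m(x)=x^{\lfloor\alpha\rfloor}\hat r_m(x)$. The approximate
covariance $\varrho^\alpha_{h,m}$ is the kernel of $M\,r_m(L_h^{-1})P_h\,M$, where $M$ is
multiplication by $1/\tau$.

\subsection{Convergence rates}

Define
\[
\eta_\alpha(h)=\begin{cases}
h^{2\alpha-1/2},&\alpha<5/4,\\
h^2(1+|\log h|)^{1/2},&\alpha=5/4,\\
h^2,&\alpha>5/4,
\end{cases}
\qquad
R_\alpha=\begin{cases}
N_h^{1/2},&\alpha<1,\\
0,&\alpha\in\mathbb N,\\
1,&\text{otherwise}.
\end{cases}
\]

\begin{proposition}\label{prop:rate}
Under Assumption~\ref{ass}, there is a constant $C$, independent of the mesh and of $m\ge1$, such
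that
\[
\|\varrho^\alpha-\varrho^\alpha_{h,m}\|_{L_2(\Gamma\times\Gamma)}
\le C\Bigl(\eta_\alpha(h)+R_\alpha\,e^{-2\pi\sqrt{\{\alpha\}m}}\Bigr).
\]
\end{proposition}

The proof of Proposition~7 in \citet{BRS25} uses meshes with $N_h=O(h^{-1})$. For these, and for any
$\varepsilon>0$, Proposition~\ref{prop:rate} implies their bound
\[
C\Bigl(h^{\min\{2\alpha-1/2,2\}-\varepsilon}
+1_{\alpha\notin\mathbb N}\,h^{-1/2}e^{-2\pi\sqrt{\{\alpha\}m}}\Bigr).
\]
It also shows that, for $\alpha>1$, neither the mesh condition nor the factor $h^{-1/2}$ is needed.

\section{Conclusion}\label{sec:conc}

The basic theory of \eqref{eq:spde} can be developed without identifying the domain of any fractional
power of $L$, and hence without fractional Sobolev spaces on the graph. We have not revisited
Propositions~4--6 of \citet{BRS25}, which concern particular constructions of $\tau$. Like their
convergence result, ours concerns the exact Galerkin discretization; for mass lumping, see
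\citet{ASBS26}.

\appendix
\numberwithin{equation}{section}

\section{The eigenfunction series and proof of Proposition~\ref{prop:exist}}

Assumption~\ref{ass} holds throughout the appendices. The constants $c,C>0$ may change from line to
line, but never depend on summation indices, the mesh or $m$.

\begin{lemma}\label{lem:eig}
We have $\lambda_j\ge cj^2$ and $\|\varphi_j^{(i)}\|_{L_\infty(\Gamma)}\le C\lambda_j^{i/2}$ for
$i=0,1,2$.
\end{lemma}

\begin{proof}
Since $H^1(\Gamma)\subset\bigoplus_eH^1(e)$ and $\hh(f,f)\ge\|f'\|^2$, the min--max principle shows
that at least $j$ of the Neumann eigenvalues $(n\pi/\ell_e)^2$, $n\ge0$, $e\in\mathcal E$, are at
most $\lambda_j$. Hence $j\le\sum_e(1+\ell_e\sqrt{\lambda_j}/\pi)\le C\sqrt{\lambda_j}$.

Let $F=\varphi_j^2+(\varphi_j')^2/\lambda_j$. Then
$\int_\Gamma F\le1+\hh(\varphi_j,\varphi_j)/\lambda_j=2$. The equation
$\varphi_j''=(\kappa^2-\lambda_j)\varphi_j$ gives
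$|F'|=2\kappa^2|\varphi_j\varphi_j'|/\lambda_j\le(\kappa_1^2/\kappa_0)F$ a.e. Therefore
\[
\max_eF\le\frac1{\ell_e}\int_eF+\int_e|F'|\le\frac2{\ell_e}+\frac{2\kappa_1^2}{\kappa_0}
\]
on each edge. This settles $i=0,1$, and the equation then gives $i=2$.
\end{proof}

The variables $\xi_j=\mathcal W(\varphi_j)$ are independent and standard Gaussian. Consider
\begin{equation}\label{eq:series}
w=w_\alpha=\sum_{j\ge1}\lambda_j^{-\alpha/2}\xi_j\varphi_j .
\end{equation}

\begin{lemma}\label{lem:series}
If $k\in\{0,1\}$ and $0<\gamma<\min\{\alpha-k-1/2,1\}$, then \eqref{eq:series} converges in
$L_2(\Omega;\Ct^{k,\gamma})$. Almost surely, $w\in C(\Gamma)$, $w\in\K$ if $\alpha>3/2$, and
\begin{equation}\label{eq:second}
w_\alpha''=\kappa^2w_\alpha-w_{\alpha-2}\quad\text{weakly on each edge, if }\alpha>5/2.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\gamma<\theta<\min\{\alpha-k-1/2,1\}$, and $p\ge2$ with $(\theta-\gamma)p>1$. By
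Lemma~\ref{lem:eig}, $\epsilon_n^2:=\sum_{j\ge n}\lambda_j^{k+\theta-\alpha}\to0$. The same lemma
gives, for $0\le i\le k$ and $t,t'$ on an edge $e$,
\[
|\varphi_j^{(i)}(t)-\varphi_j^{(i)}(t')|
\le C\lambda_j^{k/2}\min\{1,\lambda_j^{1/2}|t-t'|\}
\le C\lambda_j^{(k+\theta)/2}|t-t'|^\theta .
\]
So the Gaussian process $X=\sum_{j=n}^{n'}\lambda_j^{-\alpha/2}\xi_j\varphi_j^{(i)}$ satisfies
$\E|X(t)|^p\le C\epsilon_n^p$ and $\E|X(t)-X(t')|^p\le C\epsilon_n^p|t-t'|^{\theta p}$. Since
$\gamma+1/p<1$, the Sobolev embedding on an interval \citep[Theorem~8.2]{DPV12} states that, for
continuous $g$,
\[
\|g\|_{C^{0,\gamma}(e)}^p\le C\int_e|g|^p
+C\int_e\int_e\frac{|g(t)-g(t')|^p}{|t-t'|^{2+\gamma p}}\,dt\,dt' .
\]
Take $g=X$ and expectations. As $(\theta-\gamma)p-2>-1$, we get
$\E\|X\|^p_{C^{0,\gamma}(e)}\le C\epsilon_n^p$. Thus the partial sums are Cauchy in
$L_2(\Omega;\Ct^{k,\gamma})$, and a subsequence converges a.s.

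Every partial sum lies in $\K$. Continuity is preserved under uniform limits, and $\K$ is closed in
$\Ct^1$. Finally, the partial sums of $w_\alpha$ and $w_{\alpha-2}$ satisfy \eqref{eq:second}, which
is also preserved under uniform limits.
\end{proof}

\begin{lemma}\label{lem:nondeg}
Let $\Lambda f$ be a finite linear combination of point values of $f$ and, if $\alpha>3/2$, of
derivatives $\partial f(s)$. If $\Lambda f\ne0$ for some $f\in D(L)$, then $\Lambda w$ is Gaussian
with positive variance. In particular, $\Lambda w\neq0$ a.s.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:series}, $\Lambda w$ is Gaussian with variance
$\sum_j\lambda_j^{-\alpha}(\Lambda\varphi_j)^2$. Suppose that this is zero, so that
$\Lambda\varphi_j=0$ for all $j$. For $f\in D(L)$, the expansion
$f=\sum_j\lambda_j^{-1}(Lf,\varphi_j)\varphi_j$ converges in $\Ct^1$, because by Lemma~\ref{lem:eig}
the norms of its terms sum to at most
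\[
C\sum_j\lambda_j^{-1/2}|(Lf,\varphi_j)|\le C\Bigl(\sum_j\lambda_j^{-1}\Bigr)^{1/2}\|Lf\|<\infty .
\]
Hence $\Lambda f=0$ for every $f\in D(L)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Put $u=w/\tau$. For $g\in L_2(\Gamma)$,
\[
(u,g)=\sum_j\lambda_j^{-\alpha/2}\xi_j(\varphi_j,g/\tau)
=\mathcal W\bigl(L^{-\alpha/2}(g/\tau)\bigr),
\]
so $u$ is a solution. It is unique because \eqref{eq:sol} determines every $(u,\varphi_j)$ a.s.

Let $s_1,\dots,s_n$ be distinct points and let $a_1,\dots,a_n$ be real numbers with, say, $a_1\ne0$.
Set $\Lambda f=\sum_ia_if(s_i)/\tau(s_i)$. Choose a continuous, edgewise smooth $f$ that is constant
near each vertex, equals $1$ at $s_1$ and vanishes at the other $s_i$. Then $f\in D(L)$ and
$\Lambda f\ne0$. By Lemma~\ref{lem:nondeg},
$\sum_{i,j}a_ia_j\varrho^\alpha(s_i,s_j)=\E(\Lambda w)^2>0$.
\end{proof}

\section{Proofs of Propositions~\ref{prop:local} and~\ref{prop:global}}

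\begin{proof}[Proof of Proposition~\ref{prop:local}]
We have $w\in\Ct^{k,\gamma}$ a.s. For $k=0,1$ this is Lemma~\ref{lem:series}. For $k=2$ it follows
from \eqref{eq:second}, since $\kappa$, $w_\alpha$ and $w_{\alpha-2}$ lie in $\Ct^{0,\gamma}$. The
space $\Ct^{k,\gamma}$ is closed under products and under reciprocals of functions bounded away from
zero, so it contains $u=w/\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
By Proposition~\ref{prop:local} and \eqref{eq:glue}, only the vertices need attention. Almost surely,
$w(v)\ne0$ at every vertex, by Lemma~\ref{lem:nondeg} with $f=1$.

(i) For $s\in v$ we have $u(s)=w(v)/\tau(s)$. So $u$ is continuous at $v$ exactly when $\tau$ is.

(ii) By (i), we may assume that $\tau$ and $u$ are continuous. Since $w=\tau u\in\K$,
\[
0=\tau(v)\sum_{s\in v}\partial u(s)+u(v)\sum_{s\in v}\partial\tau(s).
\]
As $\tau(v)$ and $u(v)$ are nonzero, one sum vanishes exactly when the other does.

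(iii) In the identity $w''=\tau u''+2\tau'u'+\tau''u$, the functions $\tau$, $\tau''$ and $u$ are
continuous on $\Gamma$, and so is $w''$ by \eqref{eq:second}. For $s\in v$ put $a_s=\partial\tau(s)$.
The value of $\tau'u'$ at $s$ is $a_s\partial u(s)$, and
$\tau(v)\partial u(s)=\partial w(s)-a_sw(v)/\tau(v)$. Hence, for distinct $s,s'\in v$,
\[
u''(s')-u''(s)=\frac{2\Lambda w}{\tau(v)^2},\qquad
\Lambda f:=a_s\partial f(s)-a_{s'}\partial f(s')-\frac{a_s^2-a_{s'}^2}{\tau(v)}f(v).
\]

Suppose that $\tau$ satisfies \eqref{eq:path}. Then $\Lambda w=a_s(\partial w(s)+\partial w(s'))$.
If $\deg(v)=2$, this vanishes because $w\in\K$. If $\deg(v)\ge3$, it vanishes because three numbers
whose pairwise sums are zero are all zero. There is nothing to check if $\deg(v)=1$. Thus
$u''\in C(\Gamma)$.

Suppose instead that $a_s+a_{s'}\ne0$ for some $v$ and distinct $s,s'\in v$. Take an edgewise smooth
$f$, supported in short segments at these two edge ends, with $f(s)=f(s')=0$, $\partial f(s)=1$ and
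$\partial f(s')=-1$. Then $f\in D(L)$ and $\Lambda f=a_s+a_{s'}\ne0$. By Lemma~\ref{lem:nondeg},
$u''(s)\ne u''(s')$ a.s.
\end{proof}

\section{Proof of Proposition~\ref{prop:rate}}

Let $\|\cdot\|_{\HS}$ denote the Hilbert--Schmidt norm. The following inequality handles all
exponents at once.

\begin{lemma}\label{lem:power}
Let $A,B$ be compact, self-adjoint, nonnegative operators on a separable real Hilbert space, with
eigenvalues $(a_j)$ and $(b_k)$, and suppose that $\|A-B\|\le\delta$. Let
$\Phi(x)=x^{\alpha-1}\min\{x,\delta\}$ for $x>0$ and $\Phi(0)=0$. Then
\[
\|A^\alpha-B^\alpha\|_{\HS}^2\le\max\{1,\alpha\}^2\Bigl(\sum_j\Phi(a_j)^2+\sum_k\Phi(b_k)^2\Bigr).
\]
\end{lemma}

\begin{proof}
Let $(x_j)$ and $(y_k)$ be orthonormal eigenbases of $A$ and $B$, and put $p_{jk}=(x_j,y_k)^2$. Since
$((A^\alpha-B^\alpha)x_j,y_k)=(a_j^\alpha-b_k^\alpha)(x_j,y_k)$,
\begin{equation}\label{eq:double}
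\|A^\alpha-B^\alpha\|_{\HS}^2=\sum_{j,k}(a_j^\alpha-b_k^\alpha)^2p_{jk}.
\end{equation}
For fixed $j$, Parseval's identity gives $\sum_kp_{jk}=1$ and
$\sum_k(a_j-b_k)^2p_{jk}=\|(A-B)x_j\|^2\le\delta^2$. Therefore
\[
\sum_{k:\,b_k<a_j}(a_j-b_k)^2p_{jk}\le\min\{a_j,\delta\}^2 .
\]
Also, $a^\alpha-b^\alpha\le\max\{1,\alpha\}\,a^{\alpha-1}(a-b)$ for $0\le b<a$. So the terms of
\eqref{eq:double} with $b_k<a_j$ sum to at most $\max\{1,\alpha\}^2\sum_j\Phi(a_j)^2$. The terms with
$a_j<b_k$ are treated symmetrically.
\end{proof}

We apply this to $A=L^{-1}$ and $B=L_h^{-1}P_h$. The required bound on $A-B$ is classical
\citep{SF73}, and we include its proof.

\begin{lemma}\label{lem:fem}
The operator norm of $L^{-1}-L_h^{-1}P_h$ on $L_2(\Gamma)$ is at most $Ch^2$.
\end{lemma}

\begin{proof}
Let $f\in L_2(\Gamma)$ and $g=Af$. Then $g_h=Bf$ is the $\hh$-orthogonal projection of $g$ onto
$V_h$. Let $z$ be $g$ minus its nodal interpolant. Both $z$ and $z'$ have a zero on each element, and
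$z''=g''$ there, so $\|z\|\le h\|z'\|\le h^2\|g''\|$. Moreover, $\|g''\|=\|\kappa^2g-f\|\le C\|f\|$
and $h\le\max_e\ell_e$. Hence
\[
0\le((A-B)f,f)=\hh(g-g_h,g-g_h)\le\hh(z,z)\le Ch^2\|f\|^2 .
\]
The claim follows because $A-B$ is self-adjoint.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
By \eqref{eq:series}, $\varrho^\alpha$ is the kernel of $MA^\alpha M$. The $L_2$ norm of a kernel is
the Hilbert--Schmidt norm of its operator, so
\[
\|\varrho^\alpha-\varrho^\alpha_{h,m}\|_{L_2(\Gamma\times\Gamma)}
\le\tau_0^{-2}\bigl(\|A^\alpha-B^\alpha\|_{\HS}+\|B^\alpha-r_m(L_h^{-1})P_h\|_{\HS}\bigr).
\]
List the nonzero eigenvalues of $A$ and $B$ in decreasing order. The min--max principle and
Lemma~\ref{lem:eig} give $b_j\le a_j=\lambda_j^{-1}\le Cj^{-2}$ for $j\le N_h$, and the bound on
$a_j$ holds for all $j$.

\emph{The finite element error.} Use Lemma~\ref{lem:power} with $\delta=Ch^2$, as permitted by
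Lemma~\ref{lem:fem}, and let $x$ be $a_j$ or $b_j$. For $j>1/h$, we use
$\Phi(x)^2\le x^{2\alpha}\le Cj^{-4\alpha}$. These terms sum to at most $Ch^{4\alpha-1}$. For
$j\le1/h$, we use
\[
\Phi(x)^2\le\delta^{2\alpha}\le Ch^{4\alpha}\quad\text{if }\alpha\le1,\qquad
\Phi(x)^2\le\delta^2x^{2\alpha-2}\le Ch^4j^{4-4\alpha}\quad\text{if }\alpha>1 .
\]
In either case,
\[
\|A^\alpha-B^\alpha\|_{\HS}^2\le Ch^{4\alpha-1}+Ch^4\sum_{j\le1/h}j^{4-4\alpha}
\le C\eta_\alpha(h)^2 .
\]

\emph{The rational error.} This term is zero for integer $\alpha$, so let
$\beta=\{\alpha\}\in(0,1)$. Denote by $E_m$ the error of the best uniform approximation of $x^\beta$
on $[0,1]$ by a quotient of polynomials of degree at most $m$. By \citet[Theorem~1]{Sta03},
\[
\lim_{m\to\infty}e^{2\pi\sqrt{\beta m}}E_m=4^{1+\beta}\sin(\pi\beta).
\]
After rescaling, $|x^\beta-\hat r_m(x)|\le Ce^{-2\pi\sqrt{\beta m}}$ on $[0,\kappa_0^{-2}]$, and this
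interval contains every $b_j$. Thus
\[
\|B^\alpha-r_m(L_h^{-1})P_h\|_{\HS}^2
=\sum_{j=1}^{N_h}b_j^{2\lfloor\alpha\rfloor}\bigl(b_j^\beta-\hat r_m(b_j)\bigr)^2
\le Ce^{-4\pi\sqrt{\beta m}}\sum_{j=1}^{N_h}j^{-4\lfloor\alpha\rfloor}.
\]
The last sum equals $N_h$ if $\alpha<1$, and is bounded if $\alpha>1$.
\end{proof}

\end{document}
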